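# A Short Proof, and a Correction, of the PAC-Bayes Un-Expected Bernstein Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the PAC-Bayesian bound of Mhammedi, Grünwald and Guedj, with one term corrected. The generalization gap is bounded, on every sample, in terms of explicit random variables of mean one, and Markov's inequality is then applied once. The correction cannot be avoided, because the theorem as printed is false. In a finite problem with 0-1 loss, the printed bound fails with probability about $\sqrt\delta$ rather than $\delta$. The repair doubles the coefficient of $\ln(1/\delta)$ in the complexity-free term and adds a constant that depends only on the grid of learning rates and its prior. We show that no smaller coefficient works. The hypotheses and all other terms can be kept as printed.

## 1 Introduction

Mhammedi, Grünwald and Guedj [8] (MGG below) introduced a PAC-Bayesian bound that rewards stability. They cut the sample in two, learn a prior for each part from the other part, and measure losses relative to online reference predictors. The KL complexity is then multiplied by a second-order term $V_n$, which can be small even when the empirical error is large. A separate, complexity-free term accounts for the reference predictors.

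Their proof uses the calculus of exponential stochastic inequalities (ESIs) [5, 7]. It combines their un-expected Bernstein lemma with four propositions, which cover chaining, change of measure, random learning rates and conversion to high probability. The rate of each inequality has to be tracked through these steps.

In this paper, we replace that argument by one elementary lemma, used twice, followed by Markov's inequality. The lemma holds on every sample, so its two instances can be added as ordinary inequalities and the learning rates chosen afterwards.

**We do not prove the theorem with its printed constants, since with those constants it is false** (Theorem 2). We prove a corrected version in the same generality (Theorem 1), in which the offending coefficient takes its smallest valid value. We are not aware of an earlier report of the error.

**Contents.** Section 2 recalls the printed statement and discusses related proofs. Section 3 states the corrected bound, and Section 4 explains why the correction is needed. The whole proof of the bound is in Section 5. The counterexample is verified in Appendix A.

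## 2 Problem Setting, Background, and the Printed Bound

**Setting and Notation.** The sample $Z_1,\dots,Z_n\in\mathcal Z$ is i.i.d. with law $\mathbf D$, and a hypothesis $h\in\mathcal H$ has loss $\ell_h(z)\in[0,b]$. Its risk is $L(h):=\mathbb E[\ell_h(Z_1)]$ and its empirical error is $L_n(h):=\frac1n\sum_i\ell_h(Z_i)$. Both extend to distributions on $\mathcal H$ by averaging. A learning algorithm maps finite sequences of data, including the empty one, to distributions on $\mathcal H$. All maps are assumed measurable.

Fix $m\in\{0,\dots,n\}$ and two learning algorithms $P$ and $Q$. Put $P_n:=P(Z_{\le n})$ and

$$
Q_i:=\begin{cases}Q(Z_{>i}),& i\le m,\\ Q(Z_{<i}),& i>m,\end{cases}
\qquad q_i(z):=\mathbb E_{h\sim Q_i}[\ell_h(z)].
$$

Here $Z_{>i}=(Z_{i+1},\dots,Z_n)$ and $Z_{<i}=(Z_1,\dots,Z_{i-1})$. The bound involves three quantities:

$$
\begin{aligned}
\mathrm{COMP}_n&:=\mathrm{KL}(P_n\|P(Z_{\le m}))+\mathrm{KL}(P_n\|P(Z_{>m})),\\
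V_n&:=\frac1n\sum_{i=1}^n\mathbb E_{h\sim P_n}\big[(\ell_h(Z_i)-q_i(Z_i))^2\big],\\
V_n'&:=\frac1n\sum_{i=1}^n\mathbb E_{h\sim Q_i}\big[\ell_h(Z_i)^2\big].
\end{aligned}
$$

Let $\pi$ be a distribution on a finite or countable grid $\mathcal G\subset\,]0,1/b[$. Points of zero mass play no role, so we assume there are none. For $\eta\in\,]0,1/b[$, let

$$
c_\eta:=\frac{-\ln(1-\eta b)-\eta b}{\eta b^2}.
$$

By the *standard grid* we mean the choice made in [8]: $\pi$ is uniform on $\{\frac1{2b},\dots,\frac1{2^Kb}\}$, where $K:=\lceil\log_2(\frac12\sqrt{n/\ln(1/\delta)})\rceil$.

**The Printed Bound.** Every bound in this paper has the form

$$
L(P_n)\le L_n(P_n)+\inf_{\eta\in\mathcal G}\left\{c_\eta V_n+\frac{\mathrm{COMP}_n+u(\eta)}{\eta n}\right\}+\inf_{\nu\in\mathcal G}\left\{c_\nu V_n'+\frac{v(\nu)}{\nu n}\right\}. \tag{1}
$$

Theorem 3 of [8] asserts that (1) holds with probability at least $1-\delta$ for

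$$
u(\eta)=2\ln\frac1{\delta\pi(\eta)},\qquad v(\nu)=\ln\frac1{\delta\pi(\nu)}. \tag{2}
$$

**Comparing Proofs.** The argument in [8] is the only one we know that addresses the full statement. The closest streamlined treatment is by Chugg, Wang and Ramdas [2, Corollary 4.7]. They derive a time-uniform un-expected Bernstein bound for a data-free prior, using an exponential supermartingale, change of measure and Ville's inequality. To reach (1) along that route, one would run the argument conditionally for each of two losses on each of two parts, and take a union bound over the four results and the grid. Wu and Seldin [11] and Biggs and Guedj [1] combine MGG's decomposition with other concentration inequalities and obtain different bounds.

We keep MGG's decomposition into excess loss and reference loss, and our other ingredients are also known:

- The scalar inequality (4) is due to Fan, Grama and Liu [4].
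- The change of measure (6) is that of Donsker and Varadhan [3].
- Our mean-one factors are betting payoffs, of the kind used in PAC-Bayesian analysis by Jang et al. [6].
- Averaging over the two parts is the cross-fitting device of Wasserman, Ramdas and Balakrishnan [10].

We prove everything we use. The simplification comes from arranging these ingredients into an inequality that holds on every sample. This removes the ESI calculus, the chaining of rates and the data-dependent rate estimators, and it requires no martingale theorem.

## 3 Main Bound

Let $T:=\{\eta\in\mathcal G:2\eta\ge\sup\mathcal G\}$ be the top of the grid, and let $\tau:=\pi(T)>0$.

**Theorem 1 [Main Theorem].** *For any $m$, $P$, $Q$ and $\pi$ as in Section 2 and any $\delta\in\,]0,1[$, inequality (1) holds with probability at least $1-\delta$ for each of the following two choices:*

$$
\begin{aligned}
\textbf{(a)}\quad &u(\eta)=2\ln\frac2{\delta\pi(\eta)}, & v(\nu)&=2\ln\frac2{\delta\pi(\nu)};\\
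\textbf{(b)}\quad &u(\eta)=2\ln\frac1{\delta\pi(\eta)}, & v(\nu)&=2\ln\frac2{\delta\tau\pi(\nu)}.
\end{aligned}
$$

Part (a) is the simpler form. Part (b) is the printed theorem with only $v$ changed. On the standard grid with $K\ge2$ we have $\tau=2/K$, so (b) replaces $v=\ln(K/\delta)$ by $v=2\ln(K^2/\delta)$.

**Effect of the Correction.** MGG's analysis under a Bernstein condition concerns only the first infimum in (1), which part (b) leaves unchanged. After tuning, the leading part of the second infimum scales as $\sqrt{V_n'v/n}$, so for small $\delta$ it grows by a factor of about $\sqrt2$.

The experiments in [8] evaluate the printed formula at confidence level $0.95$. Our counterexample uses a much smaller $\delta$ and does not show that those particular numbers fail to bound the risk. However, the numbers that Theorem 1 certifies are larger.

## 4 Necessity of the Correction

**Theorem 2 [The Coefficient 2 Is Optimal].** *Let $0<\kappa<2$ and $\kappa/2<\gamma<1$. Take $u$ as in (2) and $v(\nu)=\kappa\ln\frac1{\delta\pi(\nu)}$. There are arbitrarily small $\delta$, and corresponding learning problems, for which (1) fails with probability at least $\delta^\gamma>\delta$.*

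*These problems have finite $\mathcal Z$ and $\mathcal H$, 0-1 loss, $m=n/2$, $P=Q$ and the standard grid. The conclusion persists if constants depending only on $(\mathcal G,\pi)$ are added to $u$ and $v$.*

The case $\kappa=1$ refutes [8, Theorem 3]. The proof is in Appendix A, and the idea is as follows. Among $N$ hypotheses with the same risk, each half of the sample favors one whose empirical error is unusually low, at tail probability about $1/N$. With probability about $1/N$, both halves favor the same hypothesis. The algorithm then looks perfectly stable, with $\mathrm{COMP}_n=V_n=0$. Yet the deviation on the full sample is one that a fixed hypothesis would show only with probability about $1/N^2$. The effect of dependence between folds on the mean-squared error of cross-validation is studied in [9].

**Where the Printed Proof Fails.** MGG bound the total deviation of the reference predictors, which they call $U_n$, as though its $n$ terms formed one martingale. The first $m$ terms form a backward martingale, and the others form a forward martingale. Each uses the data of the other, so their exponential moment bounds cannot be multiplied. This is where the factor 2 is lost.

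There is a second gap. The last chaining step in [8] uses two data-dependent rates, but the chaining rule is proved only for fixed rates, and it does not extend. To see this, take two equally likely outcomes on which

$$
(\hat\eta,\hat\nu,e^{\hat\eta X},e^{\hat\nu Y})=(\tfrac12,1,\tfrac32,\tfrac12)\quad\text{and}\quad(1,\tfrac12,\tfrac12,\tfrac32).
$$

Then $\mathbb E[e^{\hat\eta X}]=\mathbb E[e^{\hat\nu Y}]=1$, while $X+Y=\ln(9/8)>0$ on both outcomes. Our proof avoids this step, at the cost of the additive constants in Theorem 1.

## 5 Detailed Analysis

Let $f_1,\dots,f_n:\mathcal H\times\mathcal Z\to[-b,b]$ be data-dependent functions, where $f_i$ is determined by $Z_{>i}$ if $i\le m$ and by $Z_{<i}$ if $i>m$. Write

$$
x_i(h):=f_i(h,Z_i),\qquad \mu_i(h):=\int f_i(h,z)\,\mathbf D(dz).
$$

**Lemma 3 [Key Result: A Bound on Every Sample].** *For each $\eta\in\,]0,1/b[$ there is a random variable $W>0$ with $\mathbb E[W]=1$ such that, on every sample,*

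$$
\mathbb E_{h\sim P_n}\left[\sum_{i=1}^n\big(\mu_i(h)-x_i(h)-c_\eta x_i(h)^2\big)\right]\le\frac{\mathrm{COMP}_n+2\ln W}{\eta}. \tag{3}
$$

**Proof.** Let $R_i(h):=\dfrac{1-\eta x_i(h)}{1-\eta\mu_i(h)}>0$, and set

$$
A:=\mathbb E_{h\sim P(Z_{>m})}\prod_{i\le m}R_i(h),\qquad B:=\mathbb E_{h\sim P(Z_{\le m})}\prod_{i>m}R_i(h),\qquad W:=\frac{A+B}2 .
$$

Fix $Z_{>m}$ and $h$, and integrate the first product over $Z_1,\dots,Z_m$, in that order. When its turn comes, $Z_i$ occurs only in the numerator of $R_i$, which integrates to the denominator. Hence $\mathbb E[A]=1$. Fixing $Z_{\le m}$ and using the order $Z_n,\dots,Z_{m+1}$ gives $\mathbb E[B]=1$. So $\mathbb E[W]=1$.

For every $x\le b$,

$$
-\ln(1-\eta x)-\eta x=\int_0^\eta\frac{\lambda x^2}{1-\lambda x}\,d\lambda\le\int_0^\eta\frac{\lambda x^2}{1-\lambda b}\,d\lambda=\eta c_\eta x^2. \tag{4}
$$

Together with $-\ln(1-\eta\mu_i)\ge\eta\mu_i$, this gives

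$$
\eta\,(\mu_i-x_i-c_\eta x_i^2)\le\ln R_i. \tag{5}
$$

For any distribution $\sigma$ on $\mathcal H$ and any function $M>0$ with $\ln M$ bounded,

$$
\mathbb E_{P_n}[\ln M]\le\mathrm{KL}(P_n\|\sigma)+\ln\mathbb E_\sigma[M]. \tag{6}
$$

Indeed, if the divergence is finite and $g=dP_n/d\sigma$, Jensen's inequality gives $\mathbb E_{P_n}[\ln(M/g)]\le\ln\mathbb E_{P_n}[M/g]\le\ln\mathbb E_\sigma[M]$.

Now sum (5) over $i$, average over $h\sim P_n$, and apply (6) to each of the two products with its own prior. This bounds $\eta$ times the left side of (3) by $\mathrm{COMP}_n+\ln(AB)$. Finally, $AB\le W^2$. ∎

**Proof of Theorem 1.** Apply Lemma 3 at rate $\eta$ to $f_i(h,z)=\ell_h(z)-q_i(z)$, and call the resulting variable $W_\eta$. Apply it at rate $\nu$ to $f_i=q_i$, with a one-point hypothesis set so that the divergences vanish, and call the resulting variable $W'_\nu$.

The two functions add up to $\ell_h$, and $\sum_iq_i(Z_i)^2\le nV_n'$ by Jensen's inequality. Adding the two instances of (3) therefore gives, on every sample and for all $\eta,\nu\in\mathcal G$,

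$$
L(P_n)-L_n(P_n)\le c_\eta V_n+\frac{\mathrm{COMP}_n+2\ln W_\eta}{\eta n}+c_\nu V_n'+\frac{2\ln W'_\nu}{\nu n}. \tag{7}
$$

*Part (a).* The variable $\frac12\sum_{\eta\in\mathcal G}\pi(\eta)(W_\eta+W'_\eta)$ has mean one. By Markov's inequality, it is at most $1/\delta$ with probability at least $1-\delta$. On that event, $W_\eta\le2/(\delta\pi(\eta))$ and $W'_\nu\le2/(\delta\pi(\nu))$ for all $\eta$ and $\nu$. Substitute these in (7) and take infima.

*Part (b).* Only the weights change. Use instead the mean-one variable

$$
\sum_{\eta\notin T}\pi(\eta)W_\eta+\frac12\sum_{\eta\in T}\pi(\eta)W_\eta+\frac\tau2\sum_{\nu\in\mathcal G}\pi(\nu)W'_\nu,
$$

and work on the event that it is at most $1/\delta$. Put $\alpha:=\delta\pi(\eta)W_\eta$ and $\beta:=\delta\tau\pi(\nu)W'_\nu$. By (7), it suffices to show that

$$
\frac{\ln\alpha}\eta+\frac{\ln\beta}\nu\le\frac{\ln2}\nu .
$$

If $\eta\notin T$, then $\alpha\le1$ and $\beta\le2$, and this is immediate. If $\eta\in T$, then $\alpha+\beta\le2$, so $\alpha\beta\le1$ and $\alpha,\beta\le2$. The left side is then at most $|\frac1\eta-\frac1\nu|\ln2$. This is at most $\frac{\ln 2}\nu$ because $\nu\le2\eta$. ∎

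**Remark 4.** Inequality (7) also determines the reliability of the printed bound. That bound can fail only if $W_\eta>1/(\delta\pi(\eta))$ for some $\eta$, or $W'_\nu>1/\sqrt{\delta\pi(\nu)}$ for some $\nu$. On the standard grid, it therefore fails with probability at most $\delta+\sqrt{K\delta}$. By Theorem 2, in whose proof $K$ stays fixed as $\delta\to0$, the exponent $1/2$ cannot be improved.

## 6 Conclusion and Future Work

The corrected un-expected Bernstein bound, with informed priors and online reference predictors, follows from the sample-wise inequality (7) and one use of Markov's inequality. Using each part of the sample to predict the other costs a factor 2 in front of $\ln(1/\delta)$, even in the complexity-free term. We have not shown that the additive constants in Theorem 1 are optimal. In particular, we leave open whether part (a) remains true with $1/\delta$ in place of $2/\delta$.

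## Appendix A: Proof of Theorem 2

**Parameters.** Let $b=1$. Choose $\epsilon=2^{-j}$, with $j\ge1$ so large that $\frac{\kappa+5\epsilon}{2(1-\epsilon)^2}<\gamma$. Let $m$ tend to infinity through multiples of $\epsilon^{-2}$, and put

$$
a:=\epsilon-\epsilon^2,\qquad t:=\frac{\epsilon^3}{\kappa+5\epsilon},\qquad n:=2m,\qquad\delta:=e^{-mt}.
$$

Then $am$ is an integer. The standard grid has $K=\lceil\log_2(1/\sqrt{2t})\rceil$ points, so it does not depend on $m$. Since $2t<\epsilon^2$, it contains both $1/2$ and $\epsilon$.

**The Learning Problem.** Let $r:=\Pr[\mathrm{Bin}(m,\epsilon)\le am]$ and $N:=\lceil1/r\rceil$. Take $\mathcal H=\{1,\dots,N\}$, $\mathcal Z=\{0,1\}^N$ and $\ell_h(z)=z_h$. Under $\mathbf D$, the coordinates are independent Bernoulli($\epsilon$) variables, so every hypothesis has risk $\epsilon$.

A *block* is a run of $m$ consecutive data points. Call $h$ *lucky* on a block if its total loss there is at most $am$. Given a sequence, the algorithm $P=Q$ returns the point mass at the smallest $h$ that is lucky on some block of that sequence. If there is no such $h$, it returns the point mass at $1$.

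Let $F$ be the event that there is a smallest hypothesis $\hat h$ that is lucky on some block of $Z_{\le n}$, and that $\hat h$ is lucky on both $Z_{\le m}$ and $Z_{>m}$.

**The Bound Fails on $F$.** Every sequence passed to $P$ or $Q$ in (1) is a contiguous part of the sample that contains one of the two halves. On $F$, the hypothesis $\hat h$ is lucky on a block of such a sequence, and no smaller hypothesis is. The algorithm therefore always returns $\hat h$, and

$$
\mathrm{COMP}_n=0,\qquad V_n=0,\qquad V_n'=L_n(P_n)\le a,\qquad L(P_n)=\epsilon.
$$

Since $c_\epsilon=\frac\epsilon2+\frac{\epsilon^2}3+\dots\le\frac{\epsilon}{2(1-\epsilon)}$, we have $c_\epsilon a\le\epsilon^2/2$. Taking $\eta=1/2$ and $\nu=\epsilon$, the right side of (1) is at most

$$
\epsilon-\frac{\epsilon^2}2+\Big(4+\frac\kappa\epsilon\Big)\frac{mt+\ln K}{2m}
=\epsilon-\frac{\epsilon^2}2\left(1-\frac{\kappa+4\epsilon}{\kappa+5\epsilon}\right)+O(1/m). \tag{8}
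$$

For large $m$ this is less than $\epsilon=L(P_n)$. Adding constants to $u$ and $v$ changes only the $O(1/m)$ term.

**The Probability of $F$.** Let $s$ be the probability that a given hypothesis is lucky on at least one of the $m+1$ blocks of $Z_{\le n}$. Then $r\le s\le(m+1)r$, and so $(1-s)^N\le e^{-1}$. Different hypotheses have independent losses, and the two halves are independent. Hence

$$
\Pr[F]=\sum_{h=1}^N(1-s)^{h-1}r^2=\frac{r^2}s\big(1-(1-s)^N\big)\ge\frac r{2(m+1)}.
$$

To bound $r$, we use the usual method-of-types estimate. Write $\mathrm{kl}$ for the binary KL divergence. Since $am$ is a mode of $\mathrm{Bin}(m,a)$,

$$
r\ge\Pr[\mathrm{Bin}(m,\epsilon)=am]=e^{-m\,\mathrm{kl}(a\|\epsilon)}\Pr[\mathrm{Bin}(m,a)=am]\ge\frac{e^{-m\,\mathrm{kl}(a\|\epsilon)}}{m+1}.
$$

The function $p\mapsto\mathrm{kl}(p\|\epsilon)$ and its derivative vanish at $\epsilon$. On $[a,\epsilon]$ its second derivative is $\frac1{p(1-p)}\le\frac1{a(1-\epsilon)}$. By Taylor's theorem and the choice of $\epsilon$,

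$$
\mathrm{kl}(a\|\epsilon)\le\frac{(\epsilon-a)^2}{2a(1-\epsilon)}=\frac{\epsilon^3}{2(1-\epsilon)^2}<\gamma t.
$$

Therefore, for large $m$,

$$
\Pr[F]\ge\frac1{2(m+1)^2}\exp\left(-\frac{m\epsilon^3}{2(1-\epsilon)^2}\right)\ge e^{-\gamma mt}=\delta^\gamma. \tag{9}
$$

This proves the theorem. ∎

**A Concrete Instance.** For the printed bound ($\kappa=1$), take $\epsilon=1/16$ and $m=2^{20}$. Then $t=1/5376$, $K=6$ and $\delta<e^{-195}$. The left side of (8) is less than $\frac1{16}-0.00195+0.00188<\frac1{16}$, so the bound fails on $F$. The first inequality in (9) gives $\Pr[F]>e^{-175}>e^{20}\delta$.
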